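# Fine Tuning on Rare Examples: How Much Capacity Is Left, and When

Claude

*Autonomous unpublished manuscript*

**Abstract.** One argument for fitting every training example is that typical examples rule out most hypotheses, so that a few rare examples suffice to choose among the rest. The argument depends on the VC dimension of the hypotheses that survive. We determine this dimension for fully connected ReLU networks with $W$ weights, $L$ hidden layers and $n$ bounded inputs, whose unfiltered VC dimension is $\tilde\Theta(WL)$. For almost every target without redundant weights, enough typical examples reduce the dimension to $\tilde O(W\min\{n,L\})$. This is attained on an open set of such targets. So filtering removes the depth factor when the input dimension is small, and may remove essentially nothing when it is large. The same bounds describe arbitrarily small balls in weight space, which can therefore shatter far more points than there are parameters.

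## 1 Introduction

Consider a learner that receives many examples from a typical distribution $\mathcal D_1$ and few from a rare distribution $\mathcal D_2$, all labeled by a target $h^*$ in a class $\mathcal H$. It has to make $\mathrm{err}_{\mathcal D}(h)=\mathbb P_{x\sim\mathcal D}[h(x)\ne h^*(x)]$ small for both distributions. Shalev-Shwartz and Wexler (2016, Theorem 2) showed that if the learner fits all its examples, then the number of rare examples it needs is controlled by the VC dimension of

$$\mathcal H_{1,\epsilon}=\{h\in\mathcal H:\ \mathrm{err}_{\mathcal D_1}(h)\le\epsilon\}.\tag{1}$$

This is their main statistical reason for minimizing the maximal loss. They expect (1) to be much smaller than $\mathcal H$, and their experiments use a deep ReLU network, but they do not bound its dimension for any network. We ask how much of the VC dimension of a ReLU network the typical examples can remove.

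With $W$ weights and $L$ hidden layers we have $\mathrm{VC}(\mathcal H)=\tilde\Theta(WL)$ for every input dimension $n$, where the tilde hides factors logarithmic in $W$. Three arguments suggest that only about $W$ should remain as $\epsilon\to0$:

1. The factor $L$ comes from constructions that read many digits out of one weight. A generic target should not permit this.
2. Close to the target a network should behave like its linearization, whose VC dimension is $O(W)$.
3. Networks that classify almost alike should have almost the same weights, up to symmetries.

Each argument is right only under a condition, and the conditions determine the answer:

1. Around almost every parameter vector, small balls have VC dimension $\tilde O(W\min\{n,L\})$. The depth that matters locally is capped by the input dimension.
2. There is an open set of parameter vectors around which every ball, however small, has VC dimension $\Omega(W\min\{n,L\})$. Linearization can underestimate the capacity by the whole depth factor.
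3. For almost every target whose decision boundary depends on all $W$ of its degrees of freedom, the class (1) eventually has exactly the VC dimension of a small ball. This needs no bound on the weights of the competing networks. It fails for overparameterized targets.

Section 2 shows how much capacity a small ball has. Section 3 shows when the typical examples confine us to such a ball, and deduces the number of rare examples. Section 4 treats redundant targets. Proofs are in the appendix.

## 2 How Much

Let $\mathcal X=[-1,1]^n$ and $\sigma(z)=\max\{z,0\}$. We consider fully connected networks with $L$ hidden layers of $k$ ReLU neurons each, and one linear output neuron $o$. There are $W=kn+(L-1)k^2+k$ weights, and every neuron also has a bias. Together they form a vector $w\in\mathbb R^P$, where $P=W+kL+1\le2W$.

Write $z_u(w,x)$ for the pre-activation of neuron $u$, and $f_w(x)=z_o(w,x)$. Set $h_w(x)=1$ if $f_w(x)>0$ and $h_w(x)=-1$ otherwise, and let $\mathcal H=\{h_w:w\in\mathbb R^P\}$. We call $w$ *generic* if its coordinates are algebraically independent over $\mathbb Q$. Lebesgue almost every $w$ is generic. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

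**Definition 1 (Fine tuning dimension).** Let $\mathcal H(w,r)=\{h_{w'}:\|w'-w\|\le r\}$. The fine tuning dimension of $w$ is
$$\mathrm{ft}(w)=\lim_{r\to0}\mathrm{VC}(\mathcal H(w,r)).$$

The limit is attained for small $r>0$, because the VC dimension is a finite integer that is monotone in $r$. The shattered set may depend on $r$.

**Theorem 1.** *For every generic $w$,*
$$\mathrm{ft}(w)=O\big(W\cdot\min\{\,n+\log L,\ L\log(2nL)\,\}\big).$$

A small change of $w$ can switch a neuron on or off only at inputs that put this neuron near its kink. At a generic $w$, putting a neuron at its kink uses up one degree of freedom of the input. So at most $n$ neurons per example act nonlinearly, whatever the depth. The proof is in Appendix A.

The next theorem shows that these $n$ neurons can be put to full use.

**Theorem 2.** *Let $k\ge n\ge20$ and $L\ge4$. There is a nonempty open set $\mathcal O\subset\mathbb R^P$ such that for every $w\in\mathcal O$, some set of*
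$$\Omega\big(WL\log(1+n/L)\big)$$
*points of $\mathcal X$ is shattered by $\mathcal H(w,r)$ for all $r>0$.*

The labels have to be encoded in a perturbation far smaller than the variation of $w$ over $\mathcal O$, and no fixed amplifier can magnify every such perturbation enough. Instead, we use the input to hold a digit extraction circuit exactly at its kinks. There the circuit is positively homogeneous to first order, so it works at every small scale. When $w$ moves, the shattered points move with it and keep the circuit at its kinks. The details are in Appendix B.

The bounds of the two theorems always agree up to a factor $O(\log L)$. They agree up to a constant when $\log L\le n\le L$, where both are of order $Wn$, and when $n\ge L^2$, where both are of order $WL\log n$.

**Example 1.** For constant $n$, almost every $w$ has $\mathrm{ft}(w)=O(W\log L)$, although $\mathrm{VC}(\mathcal H)=\tilde\Theta(WL)$.

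**Example 2.** For $n=k\ge L^2$, every $w\in\mathcal O$ has $\mathrm{ft}(w)=\Omega(WL\log W)$. Every ball around $w$ then has a constant fraction of the VC dimension of the entire class.

### 2.1 Related Work

Bartlett et al. (2019) proved $\mathrm{VC}(\mathcal H)=O(WL\log W)$ and a nearly matching lower bound, refining the digit extraction method of Bartlett et al. (1998). A lower bound of order $WL$ holds even with one input, once $k$ and $L$ exceed a constant (Lu et al., 2021). We use the counting methods of Goldberg and Jerrum (1995) and Bartlett et al. (2019), and the tent map as in Telgarsky (2016). That at most $n$ neurons of a generic network vanish together is known (Hanin and Rolnick, 2019; Grigsby and Lindsey, 2022).

The closest work is that of Grigsby and Lindsey (2024). They introduce a local version of the pseudodimension for ReLU networks and compare it with the rank of the Jacobian with respect to the parameters. This rank is at most $P$, and it is also the rank of the tangent kernel of Jacot et al. (2018). The Jacobian exists only at inputs where the output is differentiable in $w$. Theorem 2 shows that once the other inputs are admitted, the local dimension can exceed the rank by a factor of order $\min\{n,L\}$, on an open set. We know of no earlier local bound that exhibits this dependence on $n$ and $L$.

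Relatives of (1) include the memorization capacity of Manoj and Blum (2021), which is essentially $\mathrm{VC}(\mathcal H_{1,0})$, and the VC-eluder dimension of Hanneke and Xu (2024).

Section 3 is related to the identifiability of ReLU networks from their real-valued outputs (Phuong and Lampert, 2020; Rolnick and Kording, 2020; Bona-Pellissier et al., 2022; Grigsby et al., 2023). The idea of reading weights from places where two kinks meet comes from this literature. Carlini et al. (2025) use places where kinks meet the decision boundary. Identifiability alone is not enough for us, since networks with close outputs need not have close weights (Petersen et al., 2021).

## 3 When

From now on $h^*=h_{w^*}$, and $\mathcal D_1$ has a density that is positive on $\mathcal X$. The class $\mathcal H_{1,\epsilon}$ may be much richer than a ball around $w^*$. A competitor could reproduce $h^*$ with part of its weights and use the rest, at enormous magnitudes, to do something else on a tiny region. A first order condition on the target turns out to exclude this.

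Call $x$ a *regular boundary point* of $w$ if it is interior to $\mathcal X$, $f_w(x)=0$, no hidden pre-activation vanishes at $x$, and $\nabla_xf_w(x)\neq0$.

**Definition 2 (Non-redundant network).** The vector $w$ is non-redundant if it has $W$ regular boundary points whose gradients $\nabla_wf_w(x)$ are linearly independent.

Rescaling any of the $kL+1$ neurons does not change the classifier. Hence $W=P-(kL+1)$ is the largest number of degrees of freedom that the decision boundary can have, and the definition asks that it have them all. The condition is open, since regular boundary points persist under small changes of $w$.

**Theorem 3.** *Let $w^*$ be generic. Then $\mathrm{VC}(\mathcal H_{1,\epsilon})\ge\mathrm{ft}(w^*)$ for every $\epsilon>0$. If $w^*$ is also non-redundant, then for all sufficiently small $\epsilon>0$,*
$$\mathrm{VC}(\mathcal H_{1,\epsilon})=\mathrm{ft}(w^*)\ge W.$$

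The proof, in Appendix C, does not recover the weights of the target. The decision boundary of $h^*$ determines $W$ algebraically independent numbers. A sequence of competitors that approximates all of them has no freedom left to degenerate, so after rescaling it accumulates only at generic vectors.

Non-redundant networks exist, and they include the hard cases.

**Theorem 4.** *Non-redundant vectors exist whenever $n,k\ge6$. The set $\mathcal O$ in Theorem 2 can be chosen to consist of non-redundant vectors.*

Theorems 1–4 together answer our question.

**Corollary 1.** *Let $k\ge n\ge20$ and $L\ge4$. For almost every non-redundant target,*
$$W\ \le\ \lim_{\epsilon\to0}\mathrm{VC}(\mathcal H_{1,\epsilon})\ =\ \tilde O(W\min\{n,L\}).$$
*For almost every target in a nonempty open set of non-redundant targets, the limit is $\tilde\Theta(W\min\{n,L\})$.*

### 3.1 The Number of Rare Examples

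When typical examples are plentiful, this limit determines the worst case number of rare examples. The first part below follows the argument of Shalev-Shwartz and Wexler (2016). The second shows that no learner does substantially better, even one that knows $w^*$, $\mathcal D_1$, and which examples are rare.

**Corollary 2.** *Let $w^*$ be generic and non-redundant, let $v=\mathrm{ft}(w^*)$, and let $0<\epsilon\le1/8$. A learner receives $m_1$ examples from $\mathcal D_1$ and $m_2$ examples from $\mathcal D_2$.*

1. *Let the target be $h_{w^*}$, and let $m_1$ exceed a threshold depending only on $w^*,\mathcal D_1,\delta$. For every $\mathcal D_2$, it suffices to have $m_2=O\big((v\log\frac1\epsilon+\log\frac1\delta)/\epsilon\big)$ in order that, with probability $1-\delta$, every consistent $h\in\mathcal H$ has $\mathrm{err}_{\mathcal D_2}(h)\le\epsilon$.*
2. *Let $m_2\le(v-1)/(16\epsilon)$. For every $m_1$, every $r>0$ and every learner, there are a target in $\mathcal H(w^*,r)$ and a distribution $\mathcal D_2$ on which the expected error exceeds $\epsilon$.*

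## 4 Redundancy

The assumption of Definition 2 cannot be dropped. If the network has room to spare, the typical examples remove almost nothing, in any input dimension.

**Lemma 1.** *Let $k\ge6$ and $L\ge3$, and let $\mathcal H'$ be the class with $L-2$ hidden layers of width $\lfloor k/2\rfloor-1$. If $h^*\in\mathcal H'$, then $\mathrm{VC}(\mathcal H_{1,\epsilon})\ge\mathrm{VC}(\mathcal H')$ for every $\epsilon>0$.*

Such targets have positive measure, since an open set of vectors computes a constant classifier. For generic targets of this kind and $n\ll L$, keeping the weights close to $w^*$ reduces the capacity, by Theorem 1, while fitting the typical examples does not.

Our results have several limits. They give no estimate of how small $r$ and $\epsilon$ must be. The hard rare distributions sit exactly on kinks. The set $\mathcal O$ is constructed, and we do not know $\mathrm{ft}(w)$ at a random initialization. Weight sharing is not covered. We also leave open the remaining $\log L$ factor, and the behavior of (1) for targets with only a few redundant weights.

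## A Proof of Theorem 1

### A.1 Background

**Patterns.** Write $w_{uv}$ for the weight from $v$ to $u$, and $b_u$ for the bias of $u$. A *pattern* $\pi$ assigns a bit $\pi_v$ to every hidden neuron $v$. Replacing the ReLU at each $v$ by multiplication by $\pi_v$ gives pre-activations $z_u^\pi(w,x)$ and an output $f^\pi(w,x)$. These are polynomials with integer coefficients, affine in $x$ and of degree at most $L+1$ in $w$.

The pattern is *compatible* with $(w,x)$ if $(2\pi_v-1)z^\pi_v(w,x)\ge0$ for all hidden $v$. In that case $z^\pi_u(w,x)=z_u(w,x)$ for all $u$, by induction on the layers. The pattern $\pi_v=1[z_v(w,x)>0]$ is always compatible.

**Rescaling.** Take a number $\lambda_u>0$ for every hidden or output neuron, and set $\lambda=1$ on the inputs. The map $w_{uv}\mapsto\lambda_uw_{uv}/\lambda_v$, $b_u\mapsto\lambda_ub_u$ multiplies $z_u$ and every $z_u^\pi$ by $\lambda_u$. It therefore preserves $h_w$.

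**Lemma 2** (Anthony and Bartlett, 1999, Theorem 8.3). *Let $p_1,\dots,p_N$ be polynomials of degree at most $D$ in $P\le N$ variables. The vector $(1[p_i(w)>0])_{i\le N}$ takes at most $2(2eND/P)^P$ values.*

**Lemma 3.** *Let $w$ be generic.*

*(a) At every $x$, at most $n$ pre-activations vanish.*

*(b) No $f^\pi(w,\cdot)$ is identically zero. Hence $\{x:f_w(x)=0\}$ has Lebesgue measure zero.*

*(c) The restriction of $f_w$ to $\mathcal X$ has no local minimum of value $0$.*

**Proof.** (a) Suppose that $s$ pre-activations vanish at $x$, and fix a compatible $\pi$. Going up the layers, the equations $z_u^\pi=0$ express the biases of these $s$ neurons as polynomials over $\mathbb Q$ in $x$ and the other $P-s$ parameters. Thus $\mathbb Q(w)$ has transcendence degree at most $n+P-s$. That degree is $P$, so $s\le n$.

(b) Let $\mathbb K$ be the field generated by all parameters other than $b_o$. The constant term of $f^\pi(w,\cdot)$ lies in $b_o+\mathbb K$, which does not contain $0$.

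(c) The points of $\mathcal X$ compatible with a given $\pi$ form a polytope defined over $\mathbb K$, on which $f_w$ is affine. These polytopes cover $\mathcal X$. A local minimum value is therefore the minimum over one of them, and it is attained at a vertex. The vertex lies in $\mathbb K^n$, so the value lies in $b_o+\mathbb K$. ∎

### A.2 Proof

Fix a generic $w$. For each $x_0\in\mathcal X$, the nonzero pre-activations at $(w,x_0)$ keep their signs in a neighborhood of $(w,x_0)$. By compactness of $\mathcal X$ and Lemma 3(a), there is one $r>0$ with the following property. Every $x\in\mathcal X$ has a set $K(x)$ of at most $n$ hidden neurons, such that for every other hidden neuron $u$ the sign of $z_u(w',x)$ is constant on $\|w'-w\|\le r$.

Suppose that $\mathcal H(w,r)$ shatters $m\ge P$ points. We count the labelings in two ways.

**Point by point.** At most $2^n$ patterns occur at each point $x$. Going up the layers, the label of $x$ is determined by the bits $1[z_u^\pi(w',x)>0]$ for these patterns and for $u\in K(x)\cup\{o\}$. Lemma 2 gives
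$$2^m\le2\left(\frac{2em(n+1)2^n(L+1)}{P}\right)^P.$$
With $s=m/P$ this implies $2^s\le4es(n+1)2^n(L+1)$. Hence $s=O(n+\log L)$.

**Layer by layer.** Partition the ball according to the activation bits of the first $\ell$ layers on all $m$ points. Within a part, the pre-activations of layer $\ell+1$ are fixed polynomials, and at most $mn$ of them can change sign. So the part splits into at most $2(2emn(L+1)/P)^P$ parts. Doing this for all $L+1$ layers, including the output, gives
$$2^m\le\left(2\left(\frac{2emn(L+1)}{P}\right)^P\right)^{L+1}.$$
With $s=m/(P(L+1))$ this implies $2^s\le4esn(L+1)^2$. Hence $s=O(\log(2nL))$.

Since $P\le2W$, the theorem follows. ∎

## B Proof of Theorem 2

Here and in Appendix D we place finitely many points anywhere in $\mathbb R^n$. Multiplying the first layer weights by a large constant, and dividing the points by it, then brings them into the interior of $\mathcal X$.

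### B.1 Points that follow the weights

Call $x_0$ *stable* for $w_0$ if, for some compatible $\pi$, the gradients $\nabla_xz_u^\pi(w_0,x_0)$ of the neurons with $z_u(w_0,x_0)=0$ are linearly independent. The output neuron is included.

**Lemma 4.** *Let $x_0$ be stable for $w_0$. There is a continuous map $w\mapsto x(w)$, defined near $w_0$, such that $x(w_0)=x_0$ and every $z_u(w,x(w))$ has a constant sign in $\{-,0,+\}$. For each $d\in\mathbb R^P$, the one-sided derivative*
$$\lim_{\eta\downarrow0}\frac{f_{w+\eta d}(x(w))-f_w(x(w))}{\eta}$$
*is continuous in $w$.*

**Proof.** The equations $z_u^\pi(w,x)=0$, for the neurons that vanish at $(w_0,x_0)$, form a linear system in $x$ that has full row rank near $w_0$. Let $x(w)$ be its solution closest to $x_0$. The other $z_u^\pi$ keep their signs by continuity. Thus $\pi$ remains compatible, which proves the first claim.

Let $a_v$ be the value of an input or hidden neuron $v$, and denote one-sided derivatives along $d$ by dots. Then
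$$\dot z_u=\dot b_u+\sum_v(\dot w_{uv}a_v+w_{uv}\dot a_v).$$
For inputs, $\dot a_v=0$. For hidden neurons, $\dot a_v$ is $0$, $\sigma(\dot z_v)$ or $\dot z_v$ according as $z_v$ is negative, zero or positive. Since the signs are fixed, this recursion is continuous in $w$. ∎

It therefore suffices to find $w_0$ and stable points $x_1,\dots,x_m$ with $f_{w_0}(x_i)=0$ such that

$$\text{for every }y\in\{\pm1\}^m\text{ there is a direction }d\text{ along which }y_i\dot f(x_i)>0\text{ for all }i.\tag{2}$$

Indeed, fix one $d$ for each $y$. By Lemma 4 these finitely many strict inequalities hold at the points $x_i(w)$ for all $w$ in a neighborhood $\mathcal O$ of $w_0$, and $f_w(x_i(w))=0$. So $h_{w+\eta d}$ gives these points the labels $y$ for every sufficiently small $\eta>0$.

### B.2 The network

Set
$$\kappa=\lfloor k/8\rfloor,\qquad M=\lfloor L/2\rfloor-1,\qquad J=\min\{M,\lfloor n/16\rfloor\},\qquad q=\left\lfloor\log_2\frac{n}{8J}\right\rfloor.$$
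These are positive integers, and $J2^q\le n/8$. We have $M\kappa^2=\Omega(W)$. We also have $qJ=\Omega(L\log(1+n/L))$: if $J=\lfloor n/16\rfloor$ then $qJ\ge n/32$, and otherwise $J=\Omega(L)$ and $q=\Omega(\log(1+n/L))$. We will shatter $M\kappa^2qJ$ points.

Let $T(\theta)=2|\theta|-1$ be the tent map of $[-1,1]$, and let $c_a=-1+2a/2^q$ for $0\le a<2^q$. For $1\le p\le q$, the iterate $T^p$ is piecewise linear with breakpoints among the $c_a$, and $T^p(-1)=1$. So there are coefficients $\gamma_{p,a}$ with

$$T^p(\theta)=1+\sum_a\gamma_{p,a}\,\sigma(\theta-c_a)\qquad\text{for }\theta\in[-1,1].\tag{3}$$

We first describe $w_0$ with connections that skip layers. Two inputs $\alpha,\beta$ serve as an address.

- **Rows.** For $i\in[M\kappa]$, row $i$ lies in layer $\lceil i/\kappa\rceil$ and has pre-activation $\alpha-i+\frac12$.
- **Columns.** Each of the layers $2,\dots,M+1$ has columns $j\in[\kappa]$, with pre-activation $\beta-j+\frac12$. The weights from rows to columns are $0$. Let $S_0$ be the sum of the outputs of all columns.
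- **Kinks.** For $s\in[J]$ and $0\le a<2^q$, kink $(s,a)$ lies in layer $M+1+s$ and has pre-activation $z_{s,a}=S_{s-1}+\xi_{s,a}$. Here $S_s=\sum_a\gamma_{q,a}\sigma(z_{s,a})$ for $s\ge1$.
- **Gates.** For $s\in[J]$ and $p\in[q]$, gate $(s,p)$ lies in layer $M+2+s\le L$ and has pre-activation $\sum_a\gamma_{p,a}\sigma(z_{s,a})+\xi'_{s,p}$.
- **Output.** This is $\xi_o$ plus the sum of the outputs of all gates.

Each of $\xi_{s,a}$, $\xi'_{s,p}$ and $\xi_o$ is a separate input coordinate. Their number is $J(2^q+q)+1\le2J2^q\le n/4$. With the address we use at most $n/4+2\le n-6$ inputs.

We remove the skip connections by *wires*. A wire has one neuron per layer and passes on a linear combination plus a large constant, which the receiving neurons subtract. The constant keeps the wire strictly active at the finitely many test points defined below. We need a wire for each used input, one that accumulates the columns, and one that accumulates the gates. Besides these at most $n/4+4$ wires, a layer contains either at most $2\kappa$ rows and columns or at most $n/4$ kinks and gates. So it uses at most $k/2+4\le k-6$ neurons.

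The remaining inputs and neurons are *idle*. Idle inputs are $0$ at the test points. Idle neurons have bias $-1$ and receive weight $0$ from everything that is not idle, so their pre-activation at the test points is $-1$. The weights that leave idle inputs and idle neurons may be chosen arbitrarily, which we will use in Appendix D.

### B.3 Shattering

There is a test point for every address $(\alpha,\beta)\in[M\kappa]\times[\kappa]$ and every choice of one gate. We set its $\xi$ and $\xi'$ coordinates, going up the layers, so that all kinks and the output have pre-activation $0$, the chosen gate has $1$, and the other gates have $-1$.

Only the kinks and the output vanish at such a point. The Jacobian of their pre-activations with respect to their own $\xi$ coordinates is triangular with nonzero diagonal. Hence the point is stable.

Fix a labeling. At a given address, let $y_t$ be the label of the point whose chosen gate $(s,p)$ satisfies $t=q(s-1)+p$. Define
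$$\theta_{qJ}=\frac{y_{qJ}}2,\qquad\theta_t=y_t\,\frac{1+\theta_{t+1}}2\quad(1\le t<qJ),\qquad\theta(\alpha,\beta)=\frac{1+\theta_1}2.$$
These numbers lie in $(-1,1)$, and $T^t(\theta(\alpha,\beta))=\theta_t$ is nonzero with sign $y_t$.

We now choose the direction $d$. Let the weight from row $i$ to column $j$ of the next layer change at rate $d_{ij}$. Then
$$\dot S_0=\sum_{i,j}\sigma\big(\alpha-i+\tfrac12\big)\,d_{ij}\,1[j\le\beta].$$
The matrices $\big(\sigma(\alpha-i+\frac12)\big)_{\alpha,i}$ and $\big(1[j\le\beta]\big)_{j,\beta}$ are triangular and invertible. So we can choose $(d_{ij})$ such that $\dot S_0=\theta(\alpha,\beta)$ at all addresses simultaneously.

Let the bias of kink $(s,a)$ change at rate $-c_a$ if $s=1$, and at rate $1-c_a$ if $s>1$. Let the bias of every gate change at rate $1$, and keep all other parameters fixed.

A kink has pre-activation $0$, so its output has derivative $\sigma(\dot z_{s,a})$. By (3) and induction on $s$,
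$$\dot z_{s,a}=T^{q(s-1)}(\theta(\alpha,\beta))-c_a.$$
By (3) again, the pre-activation of gate $(s,p)$ has derivative $T^{q(s-1)+p}(\theta(\alpha,\beta))$. Only the chosen gate is active, so $\dot f=\theta_t$. This proves (2), and with it the theorem. ∎

## C Proof of Theorem 3

As $w\to w^*$, the function $f_w$ tends to $f_{w^*}$ uniformly on $\mathcal X$, and the zero set of $f_{w^*}$ is null by Lemma 3(b). Thus every $\mathcal H_{1,\epsilon}$ contains some $\mathcal H(w^*,r)$, which proves the first claim.

Now let $w^*$ be non-redundant, with points $x_1,\dots,x_W$ as in Definition 2. The map $w\mapsto(f_w(x_i))_{i\le W}$ is a submersion at $w^*$ with value $0$. Hence every ball shatters these points, and $\mathrm{ft}(w^*)\ge W$. The rest follows from the next lemma.

**Lemma 5.** *Let $B$ be a box with rational corners that contains $w^*$, and let*
$$G=\{w:\ h_w=h_{\tilde w}\text{ on all of }\mathcal X\text{ for some }\tilde w\in B\}.$$
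*There is $\epsilon>0$ such that every generic $w$ with $\mathrm{err}_{\mathcal D_1}(h_w)\le\epsilon$ belongs to $G$.*

To deduce the theorem, take $r$ with $\mathrm{VC}(\mathcal H(w^*,r))=\mathrm{ft}(w^*)$, take $B$ inside this ball, and let $\epsilon$ be given by the lemma. Let $A\subset\mathcal X$ be finite and let $h_w\in\mathcal H_{1,\epsilon/2}$. Choose $\eta>0$ below all positive values of $f_w$ on $A$, such that $\mathcal D_1(0<f_w\le\eta)\le\epsilon/4$ and $\mathcal D_1(f_w=\eta)=0$. Lower the output bias by $\eta$, and then move to a sufficiently close generic vector. The labels on $A$ do not change, and the error is at most $\epsilon$. By the lemma, this labeling of $A$ is realized in $\mathcal H(w^*,r)$. Therefore $\mathrm{VC}(\mathcal H_{1,\epsilon/2})\le\mathrm{ft}(w^*)$.

**Proof of Lemma 5.** Suppose that there are generic vectors $w_j\notin G$ whose errors tend to $0$. Rescale them so that all biases are $\pm1$. This preserves membership in $G$ and the conclusion of Lemma 3(b). We pass to subsequences freely, and first assume that the biases do not depend on $j$. Let $\omega_j\in\mathbb R^W$ be the weights of $w_j$.

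*Step 1: The boundary of the target determines $W$ independent numbers.* For each $i$, choose a coordinate vector $e_i$ along which $f_{w^*}$ has nonzero slope at $x_i$. After moving $x_i$ slightly within the boundary, we may assume that $x_i=a_i+t_i^*e_i$ with $a_i\in\mathbb Q^n$. For a pattern $\pi$, let
$$\tau_i^\pi(w)=\frac{f^\pi(w,a_i)}{f^\pi(w,a_i)-f^\pi(w,a_i+e_i)}.$$
Where it is defined, this is the number $t$ for which $f^\pi(w,a_i+te_i)=0$. It is a quotient of polynomials over $\mathbb Q$.

Let $\rho_i$ be the pattern of $(w^*,x_i)$. The map $\tau=(\tau_i^{\rho_i})_{i\le W}$ sends $w^*$ to $t^*$. It is a submersion there, because $\nabla\tau_i^{\rho_i}(w^*)$ is a nonzero multiple of $\nabla_wf_{w^*}(x_i)$.

If a polynomial $c$ over $\mathbb Q$ has $c(t^*)=0$, then $c\circ\tau$ vanishes at the generic point $w^*$, and hence identically. So $c$ vanishes on an open set, and $c=0$. Thus $t_1^*,\dots,t_W^*$ are algebraically independent.

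*Step 2: The competitors approximate these numbers.* Normalize the coefficients of each nonzero affine function $f^\pi(w_j,\cdot)$ to have unit length. We may assume that the result converges to a nonzero affine function $A_\pi$, for every $\pi$.

Fix $i$. We claim that some $A_\pi$ vanishes on the hyperplane $\{f^{\rho_i}(w^*,\cdot)=0\}$. Otherwise there is a regular boundary point of $w^*$ near $x_i$ at which no $A_\pi$ vanishes. On a small closed ball around it, no $f^\pi(w_j,\cdot)$ has a zero for large $j$. Then $f_{w_j}$ has no zero there, and $h_{w_j}$ is constant on the ball. But $h^*$ takes both values on parts of the ball that have positive $\mathcal D_1$ mass. This contradicts the convergence of the errors to $0$.

Let $\pi_i$ be such a pattern. Then $A_{\pi_i}$ is a nonzero multiple of $f^{\rho_i}(w^*,\cdot)$. So $\tau_i^{\pi_i}(w_j)$ is defined for large $j$ and tends to $t_i^*$. Substituting the fixed biases into $\tau_i^{\pi_i}$ gives rational functions $R_1,\dots,R_W\in\mathbb Q(\omega)$ of the $W$ weights, with
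$$R(\omega_j)\to t^*.$$

*Step 3: The competitors converge to a generic vector.* A polynomial relation over $\mathbb Q$ among the $R_i$ would pass to the limit $t^*$, which Step 1 forbids. So the $R_i$ form a transcendence basis of $\mathbb Q(\omega)$, and every nonzero polynomial $g\in\mathbb Q[\omega]$ is algebraic over $\mathbb Q(R)$. Clearing denominators in its minimal polynomial gives an identity

$$c_D(R)\,g^D+\dots+c_1(R)\,g+c_0(R)=0,\tag{4}$$

where $D\ge1$, the $c_a$ are polynomials over $\mathbb Q$, and $c_0$ and $c_D$ are nonzero. By Step 1, $c_0(t^*)\ne0$ and $c_D(t^*)\ne0$.

Evaluate (4) at $\omega_j$. Since $c_D(t^*)\neq0$, the sequence $g(\omega_j)$ is bounded. Applying this to the coordinate functions, we may assume that $\omega_j\to\omega'$. Since $c_0(t^*)\neq0$, we get $g(\omega')\neq0$ for every nonzero $g$. So the coordinates of $\omega'$ are algebraically independent.

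Now rescale all $w_j$ by the same positive numbers $\lambda_u$, chosen algebraically independent over $\mathbb Q(\omega')$. Then $w_j\to w'$, where the coordinates of $w'$ generate the field $\mathbb Q(\omega',\lambda)$. This field has transcendence degree $P$, so $w'$ is generic.

*Step 4: The limit is interior to $G$.* By Lemma 3(b), $h_{w_j}\to h_{w'}$ almost everywhere. Hence $h_{w'}=h^*$ almost everywhere on $\mathcal X$.

In fact they agree everywhere. Suppose that $f_{w'}(x)>0\ge f_{w^*}(x)$. In a neighborhood of $x$ in $\mathcal X$, the function $f_{w^*}$ is then positive almost everywhere, and so nonnegative. Thus $x$ is a local minimum of value $0$, contrary to Lemma 3(c). The same argument applies with $w'$ and $w^*$ exchanged. Therefore $w'\in G$.

The set $G$ is defined by a first order formula over the reals with rational coefficients. By the Tarski–Seidenberg theorem, membership in $G$ is determined by the signs of finitely many nonzero polynomials over $\mathbb Q$. None of them vanishes at the generic point $w'$, so $G$ contains a neighborhood of $w'$. This contradicts $w_j\notin G$. ∎

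## D Proof of Theorem 4

### D.1 Making every two kinks meet on the boundary

Start from the network of Appendix B. For the first claim of the theorem, start instead from a network in which all inputs and hidden neurons are idle. In both cases there are at least six idle inputs, and at least six idle neurons in every layer. Write $Z_u$ and $F$ for $z_u^\pi$ and $f^\pi$ when $\pi$ is the all-ones pattern.

Regard six idle inputs as the coefficients of a polynomial $Q$ of degree at most $5$, and let $Q_5$ be its coefficient of degree $5$. Set the other inputs to $0$. Assign distinct real numbers $t_u$ to all hidden neurons. We choose the weights that leave idle inputs and idle neurons so that
$$Z_u=Q(t_u)+\text{const}\quad\text{for every hidden }u,\qquad F=Q_5+\text{const}.$$
In the first layer this can be done directly. For each later layer, the evaluations $Q\mapsto Q(t_v)$ at six idle neurons $v$ of the previous layer form a basis of the linear functionals of $Q$. So the weights that leave these neurons can give any neuron any linear dependence on $Q$. This completes the definition of $w_0$.

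For distinct hidden neurons $u,v$, the functionals $Q(t_u)$, $Q(t_v)$ and $Q_5$ are linearly independent. Choose $Q$ with $Z_u=Z_v=F=0$, and add to it a large multiple of $(t-t_u)^2(t-t_v)^2$, as in the proof that cyclic polytopes are neighborly (Gale, 1963). The three equations are preserved, and all other hidden pre-activations become positive. The all-ones pattern is compatible with the resulting point, and the point is stable.

By Lemma 4, every $w$ near $w_0$ has the following property.

> (∗) For all distinct hidden $u,v$, the $x$-gradients of $Z_u,Z_v,F$ are linearly independent. At some interior point of $\mathcal X$ these three functions vanish and all other hidden pre-activations are positive.

We show that a generic $w$ with (∗) is non-redundant. Since non-redundancy is an open condition, we can then shrink $\mathcal O$ to a neighborhood of one such $w$, and the theorem follows.

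### D.2 The boundary determines the weights to first order

Let $d$ be orthogonal to $\nabla_wf_w(x)$ at every regular boundary point, and write $\partial$ for the derivative along $d$. The $kL+1$ infinitesimal rescalings have this orthogonality property. It suffices to show that $d$ is a linear combination of them, because the gradients then span at least $P-(kL+1)=W$ dimensions.

Consider the point that (∗) gives for $u,v$, where $v$ is not in a later layer than $u$. Near this point $z_v=Z_v$. Moreover $z_u-Z_u$ is a function of $z_v$, and $f_w-F$ is a function of $(z_v,z_u)$, both continuous and vanishing at zero. Hence $(z_v,z_u,f_w)$ takes all sufficiently small values near the point.

It follows that every pattern $\pi$ with at most two zeros occurs at a boundary point where no hidden pre-activation vanishes. This point is regular, because $f^\pi$ is $F$ plus a combination of $Z_u$ and $Z_v$, and so has nonzero gradient. The affine function $\partial f^\pi$ therefore vanishes on an open piece of the hyperplane $\{f^\pi=0\}$. Consequently, for every pattern with at most two zeros,

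$$\partial f^\pi\ \text{is a scalar multiple of}\ f^\pi.\tag{5}$$

Let $g_u$ be the sum, over all paths from $u$ to the output, of the product of the weights on the path. It is nonzero because $w$ is generic. Put $G_u=g_uZ_u$. By (∗), the functions $F,G_u,G_v$ are linearly independent for $u\ne v$. We apply (5) four times.

*No neuron off.* Here $\partial F$ is a multiple of $F$. After subtracting from $d$ a rescaling of the output, we have $\partial F=0$.

*One neuron $u$ off.* Here $f^\pi=F-G_u$, so $-\partial G_u=\mu_u(F-G_u)$ for some scalar $\mu_u$.

*Two neurons $u,v$ of the same layer off.* Here $f^\pi=F-G_u-G_v$, so for some $\mu$,
$$\mu_u(F-G_u)+\mu_v(F-G_v)=\mu(F-G_u-G_v).$$
Comparing coefficients gives $\mu_u=\mu_v=\mu=\mu_u+\mu_v$, so all three vanish. Thus $\partial G_u=0$ for every hidden $u$.

*Two neurons off, with $u$ in the layer after $v$.* The paths through both neurons use the edge from $v$ to $u$. By inclusion and exclusion,
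$$f^\pi=F-G_u-G_v+\frac{g_uw_{uv}}{g_v}\,G_v.$$
So $\partial f^\pi=\partial(g_uw_{uv}/g_v)\,G_v$. Comparing the coefficients of $F$ in (5) shows that this is zero. Thus $\partial(g_uw_{uv}/g_v)=0$.

Rescaling a hidden neuron $u$ divides $g_u$ by $\lambda_u$, and changes neither the other $g_v$ nor any $f^\pi$. After subtracting such rescalings from $d$, we have $\partial g_u=0$ for all $u$. The identities above then give $\partial Z_u=0$ for all $u$, and $\partial w_{uv}=0$ for all weights between hidden layers.

The output weights are the numbers $g_u$ of the last layer, and the first layer weights are coefficients of the functions $Z_u$, so their derivatives vanish as well. Finally, $b_u=Z_u-\sum_vw_{uv}Z_v$, where we read $Z_v=x_v$ for inputs and $Z_o=F$. This gives $\partial b_u=0$. Hence $d=0$. ∎

## E Proofs of Corollary 2 and Lemma 1

**Proof of Corollary 2.** For the first part, use Theorem 3 to choose $\epsilon_0$ with $\mathrm{VC}(\mathcal H_{1,\epsilon_0})=v$. We use the realizable VC bound (Anthony and Bartlett, 1999, Theorem 4.8): in a class of dimension $V$, after $O((V\log\frac1\epsilon+\log\frac1\delta)/\epsilon)$ examples, all consistent hypotheses have error at most $\epsilon$ with probability $1-\delta$. Apply it to $\mathcal H$ and $\mathcal D_1$ with parameters $(\epsilon_0,\delta/2)$. Apply it also to the fixed class $\mathcal H_{1,\epsilon_0}$ and $\mathcal D_2$ with parameters $(\epsilon,\delta/2)$. A union bound gives the claim.

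The second part adapts the argument of Ehrenfeucht et al. (1989). We may assume that $m_1\ge1$. Decrease $r$ until every member of $\mathcal H(w^*,r)$ differs from $h_{w^*}$ on $\mathcal D_1$ mass at most $\epsilon/(2m_1)$. This class shatters $v\ge2$ points. Choose one hypothesis for each labeling, and draw the target uniformly among them. Let $\mathcal D_2$ give mass $1-8\epsilon$ to one of the points and $8\epsilon/(v-1)$ to each of the others.

Suppose first that the typical examples are labeled by $h_{w^*}$, so that they reveal nothing about the target. Each light point is missing from the rare sample with probability at least $1/2$, and is then misclassified with probability $1/2$. The expected error is therefore at least $2\epsilon$. The true typical labels differ from those of $h_{w^*}$ with probability at most $\epsilon/2$. So the true expected error is at least $3\epsilon/2$ for some target. ∎

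**Proof of Lemma 1.** Choose $\eta>0$ with $\mathcal D_1(|x_1|\le\eta)\le\epsilon$, and let $\phi(x)=|x_1|-\eta$. Let $f^*$ be a network of the smaller architecture that computes $h^*$. For any network $g$ of that architecture, consider
$$f=\max\big\{\min\{f^*,\phi\},\ \min\{g,-\phi\}\big\}.$$
The first $L-2$ layers run $f^*$ and $g$ side by side, and use two more neurons to carry $\sigma(x_1)$ and $\sigma(-x_1)$. A minimum or maximum of two numbers takes three neurons, so two further layers suffice. Thus $f$ defines a member of $\mathcal H$.

This classifier equals $h^*$ where $|x_1|>\eta$, so it belongs to $\mathcal H_{1,\epsilon}$. It equals the classifier of $g$ where $|x_1|<\eta$. Any set shattered by $\mathcal H'$ can be shrunk into this slab, and it remains shattered after scaling the first layer weights. Hence $\mathrm{VC}(\mathcal H_{1,\epsilon})\ge\mathrm{VC}(\mathcal H')$. ∎
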